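\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{Short proofs of the oscillations of discrete maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Drop about $\lambda n$ balls independently and uniformly into $n$ boxes, with $\lambda>0$ fixed. With high probability the largest count is one of two consecutive integers, and the weights of these two values oscillate as $n$ grows. Ottolini derived this from a three-case theorem on maxima of i.i.d.\ integer-valued variables whose ratio of successive tail probabilities converges. We give short proofs of both results. The independent case is read off from an exact formula, with no interpolation of the tail. For the allocation, the local central limit theorem is replaced by a union bound: $m+1$ balls sharing a box are likely to survive the removal of a few random balls. The same bound handles ties for the maximum and symmetric Dirichlet mixtures of multinomials.
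\end{abstract}

\maketitle

\section{Introduction}

\subsection{Extreme value theory}
The largest of $n$ independent samples from an integer-valued law often has no limit distribution after centering. Its spread may stay bounded while the shape of its histogram keeps changing with $n$. Anderson \cite{Anderson} showed that this behavior is governed by the ratio of successive tail probabilities. In particular, the maximum concentrates on two consecutive values when the ratio tends to zero. Ties were studied in \cite{AF}, and a general account of oscillations caused by rounding is given in \cite{JansonR}.

Our subject is the following theorem of Ottolini \cite[Theorem 1.1]{Ottolini}, which builds on Anderson's work. We write $X_{(1)}\le\dots\le X_{(n)}$ for the order statistics of $X_1,\dots,X_n$. The symbol $\sim$ always means that the ratio of the two sides tends to one, even if both sides tend to zero.

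\begin{theorem}\label{main}
Let $X_1,X_2,\dots$ be i.i.d.\ and integer-valued, with distribution function $F$. Assume that $F(j)<1$ for all $j$ and that
\begin{equation}\label{ratio}
\lim_{j\to\infty}\frac{1-F(j+1)}{1-F(j)}=\gamma\in[0,1].
\end{equation}
There are positive integers $m_n\to\infty$ such that the following hold with $p_n=F(m_n)^n$.
\begin{enumerate}
\item[(i)] If $\gamma=0$, then $\PP(X_{(n)}=m_n)\sim p_n$ and $\PP(X_{(n)}=m_n+1)\sim1-p_n$.
\item[(ii)] If $0<\gamma\le1$, then $p_n$ is bounded away from $0$ and $1$, and
\[
\PP(X_{(n)}\le m_n+x)\sim p_n^{\gamma^x}\qquad\text{for every }x\in\mathbb Z.
\]
For $\gamma=1$ the right side is $p_n$.
\item[(iii)] If $\gamma=0$, there is an increasing sequence of positive integers $N_i$, with $N_i-N_{i-1}\to\infty$, such that $p_{n+1}\le p_n$ and $p_{n+1}-p_n\to0$ as $n\to\infty$ outside $\{N_i\}$. Moreover, $p_{N_i}\to0$ and $p_{N_i+1}\to1$.
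\end{enumerate}
\end{theorem}

Thus, when $\gamma=0$, the weight $p_n$ descends in small steps from near $1$ to near $0$, jumps back, and starts again.

Following Anderson, the proof in \cite{Ottolini} extends $1-F$ to a continuous function $\mathcal G$ and carries \eqref{ratio} over to non-integer shifts. It then solves $\mathcal G(x_n)=1/n$, rounds $x_n$, and bounds $F^n$ between two exponentials. The oscillation requires a further argument about $x_{n+1}-x_n$. We work instead with the sequence $-\ln F(j)$, in terms of which the law of the maximum is exactly an exponential. The $N_i$ are explicit, and $p_n$ is a geometric progression between them. One pair of inequalities, \eqref{theta} below, then gives (i) and (ii). The same notation yields the results on ties in \cite[Theorems 1.3 and 1.4]{Ottolini}.

\begin{theorem}\label{ties}
In Theorem \ref{main}, suppose $\gamma=0$ and put $z_n=n(1-F(m_n-1))$.
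\begin{enumerate}
\item[(i)] We have $z_n\to\infty$, and $\#\{i\le n:X_i\ge m_n\}/z_n\to1$ in probability.
\item[(ii)] For every fixed integer $t\ge0$,
\[
\PP(X_{(n-t)}=X_{(n)})\sim p_n+1-p_n\sum_{j=0}^t\frac{\ln^j(1/p_n)}{j!}.
\]
\end{enumerate}
\end{theorem}

\subsection{Multinomial and Bayesian allocations}
Let $Y_1,\dots,Y_n$ be the counts obtained by dropping $k$ balls into $n$ boxes. In the \emph{multinomial model} the balls choose their boxes independently and uniformly. In the \emph{Bayesian model} a probability vector is first drawn from the symmetric Dirichlet law with parameter $r$, and the balls then choose independently according to it. The next two statements are \cite[Theorems 1.5--1.7]{Ottolini}, where $k/n$ is held exactly constant.

\begin{theorem}\label{multi}
Fix $\lambda>0$ and consider the multinomial model with $k=\lambda n+O(\sqrt n)$. Let $m_n,p_n,z_n$ be the sequences constructed in Section \ref{indep} for the Poisson law of mean $\lambda$. Then $m_n\sim\ln n/\ln\ln n$ and
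\[
\PP(Y_{(n)}=m_n)\sim p_n,\qquad \PP(Y_{(n)}=m_n+1)\sim1-p_n.
\]
Both conclusions of Theorem \ref{ties} also hold with $Y$ in place of $X$.
\end{theorem}

\begin{theorem}\label{bayes}
Fix $r>0$ and $p\in(0,1)$, and consider the Bayesian model with $k=\frac{rp}{1-p}\,n+O(\sqrt n)$. Let $m_n,p_n$ be the sequences constructed in Section \ref{indep} for the negative binomial law $\mathrm{NB}(r,p)$, for which $\gamma=p$. Then
\[
\PP(Y_{(n)}\le m_n+x)\sim p_n^{\gamma^x}\qquad\text{for every }x\in\mathbb Z.
\]
\end{theorem}

In both models the counts are independent variables conditioned on their sum. The proofs in \cite{Ottolini} remove the conditioning by Bayes' formula and a local central limit theorem, applied to truncated variables whose law changes with $n$. The multinomial maximum is treated in the monograph \cite{KSC}. Janson \cite{JansonS} studies the largest counts for much more general weights, also using local limit theorems, and \cite{GJM} contains recent work on stopped allocations. Monotonicity offers another route, as in \cite[Section 3.4]{HS}, provided one controls how the Poissonized probability changes with the intensity. See also \cite{Zach} for elementary de-Poissonization bounds.

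We use a single finite inequality, Lemma \ref{compare}, proved by a union bound. It needs no truncation, no limit theorem and no change of intensity. For example, in the multinomial model with $k=\lambda n$ and $X_i$ Poisson of mean $\lambda$, it gives
\[
\bigl|\PP(Y_{(n)}\le m)-\PP(X_{(n)}\le m)\bigr|\le\frac{m+1}{\sqrt k}\qquad(m\ge0).
\]
The underlying idea is that an increasing event with small witnesses cannot have a sharp threshold. This idea is well known, and a version for product measures is due to Friedgut, Kahn and Shikhelman \cite{FKS}. Our contribution is to use it to remove the conditioning.

\section{The independent case}\label{indep}
Fix $j_0\ge1$ with $F(j_0)>0$. For $j\ge j_0$ set
\[
a_j=-\ln F(j),\qquad \rho_j=\frac{a_{j+1}}{a_j},\qquad T_j=\frac1{\sqrt{a_ja_{j+1}}}.
\]
The $a_j$ are positive and nonincreasing, and $a_j\sim1-F(j)\to0$. Hence $\rho_j\to\gamma$ and $T_j\uparrow\infty$. Define
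\[
m_n=\min\{j\ge j_0:\ n\le T_j\},\qquad \theta_n=na_{m_n},\qquad p_n=e^{-\theta_n}=F(m_n)^n.
\]
In words, $m_n$ is an index at which $na_j$ is nearest to $1$ on a logarithmic scale. Clearly $m_n\to\infty$. From now on $n$ is large, and in this section we abbreviate $m=m_n$ and $\theta=\theta_n$.

By independence,
\begin{equation}\label{exact}
\PP(X_{(n)}\le m+x)=\exp\Bigl(-\theta\,\frac{a_{m+x}}{a_m}\Bigr).
\end{equation}
Multiplying $T_{m-1}<n\le T_m$ by $a_m$ gives
\begin{equation}\label{theta}
\sqrt{\rho_{m-1}}<\theta\le\frac1{\sqrt{\rho_m}}.
\end{equation}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
(i) Since $\PP(X_{(n)}\le m)=p_n$ exactly, it suffices to show that $\PP(X_{(n)}<m)=o(p_n)$ and $\PP(X_{(n)}>m+1)=o(1-p_n)$. By \eqref{exact} and \eqref{theta},
\[
\frac{\PP(X_{(n)}<m)}{p_n}=\exp\Bigl(-\theta\,\frac{1-\rho_{m-1}}{\rho_{m-1}}\Bigr)\le\exp\Bigl(-\frac{1-\rho_{m-1}}{\sqrt{\rho_{m-1}}}\Bigr)\to0.
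\]
Using also $u/(1+u)\le1-e^{-u}\le u$ for $u\ge0$,
\[
\frac{\PP(X_{(n)}>m+1)}{1-p_n}=\frac{1-e^{-\theta\rho_m}}{1-e^{-\theta}}\le\rho_m(1+\theta)\le\rho_m+\sqrt{\rho_m}\to0.
\]

(ii) By \eqref{theta}, $\theta$ is bounded away from $0$ and $\infty$. Since $a_{m+x}/a_m\to\gamma^x$, the right side of \eqref{exact} is $\exp(-\theta\gamma^x+o(1))\sim p_n^{\gamma^x}$.

(iii) Let $N_i=\lfloor T_i\rfloor$. We have $T_i/T_{i-1}=(\rho_{i-1}\rho_i)^{-1/2}\to\infty$, so $N_i-N_{i-1}\to\infty$. After finitely many terms are discarded, the $N_i$ are positive and increasing. On the block $N_{i-1}<n\le N_i$ we have $m_n=i$ and $p_n=F(i)^n$. Hence, for $n\notin\{N_i\}$,
\[
0\le p_n-p_{n+1}=p_n\bigl(1-F(m_n)\bigr)\to0.
\]
Finally, $\theta_{N_i}\sim T_ia_i=\rho_i^{-1/2}\to\infty$ and $\theta_{N_i+1}\sim T_ia_{i+1}=\rho_i^{1/2}\to0$.
\end{proof}

\begin{remark}
The threshold $T_j$ is suggested by Anderson's log-linear interpolation, whose value at $j+\frac12$ is the geometric mean of the two neighboring tail probabilities. In \cite{Ottolini} the extension $\mathcal G$ is required to be log-convex. This would make the ratios in \eqref{ratio} nondecreasing, which is impossible when $\gamma=0$. The argument there can be repaired by using the log-linear extension directly. In the proof above the issue does not arise.
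\end{remark}

\subsection{Proof of Theorem \ref{ties}}
\begin{proof}
(i) By \eqref{theta}, $z_n\sim\theta/\rho_{m-1}>\rho_{m-1}^{-1/2}\to\infty$. The count is binomial with mean $z_n$ and variance at most $z_n$, so Chebyshev's inequality applies.

(ii) By part (i) and Theorem \ref{main}, $m\le X_{(n-t)}\le X_{(n)}\le m+1$ with probability tending to one. Therefore
\begin{equation}\label{split}
\PP(X_{(n-t)}=X_{(n)})=\PP(X_{(n)}\le m)+\PP(X_{(n-t)}>m)+o(1).
\end{equation}
The first term on the right is $p_n$. The number of $X_i$ exceeding $m$ is binomial, with mean asymptotic to $\theta$, so the second term is
\[
1-e^{-\theta}\sum_{j=0}^t\frac{\theta^j}{j!}+o(1).
\]
To check this, pass to a subsequence on which $\theta_n$ converges in $[0,\infty]$. Use the Poisson limit of the binomial if the limit is finite, and Chebyshev's inequality otherwise.

This proves the formula up to an additive $o(1)$. Its right side is the probability that a Poisson variable of mean $\theta$ avoids $\{1,\dots,t\}$. That is a continuous positive function of $\theta$, tending to $1$ at $0$ and at $\infty$. It is thus bounded away from zero, and the ratio tends to one.
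\end{proof}

\subsection{Two examples}\label{examples}
Suppose the mass function $f$ satisfies $f(j+1)/f(j)\to\gamma$. Summing $(\gamma-\varepsilon)f(j)\le f(j+1)\le(\gamma+\varepsilon)f(j)$ over a tail shows that \eqref{ratio} holds. We also note that $T_{m-1}<n\le T_m$ implies
\begin{equation}\label{crude}
a_{m+1}\le1/n<a_{m-1},\qquad\text{and so}\qquad \rho_{m-1}<\theta\le1/\rho_m.
\end{equation}

For the Poisson law of mean $\lambda$ we have $\gamma=0$, so $a_j\sim f(j+1)=e^{-\lambda}\lambda^{j+1}/(j+1)!$. Hence $\rho_j\sim\lambda/j$ and $\ln(1/a_j)\sim j\ln j$. By \eqref{crude}, $m\ln m\sim\ln n$, and both $\theta$ and $1/\theta$ are $O(m)$. Since $1-p_n\ge\theta/(1+\theta)$ and $z_n\sim\theta/\rho_{m-1}$, we obtain
\begin{equation}\label{poisson}
m_n\sim\frac{\ln n}{\ln\ln n},\qquad \min(p_n,1-p_n)=n^{-o(1)},\qquad z_n=O(m_n^2).
\end{equation}
The first of these estimates is due to Kimber \cite{Kimber}.

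The law $\mathrm{NB}(r,p)$ has $f(j)=(1-p)^rp^j(r)_j/j!$, where $(r)_j=r(r+1)\cdots(r+j-1)$. Its mean is $rp/(1-p)$, its variance is finite, and $\gamma=p$. Thus $\ln a_j\sim j\ln p$, and \eqref{crude} gives $m_n=O(\ln n)$.

\section{The dependent case}
Let $X_1,\dots,X_n$ be i.i.d., Poisson of mean $\lambda$ in the multinomial model and $\mathrm{NB}(r,p)$ in the Bayesian model. Put $S=X_1+\dots+X_n$. We use two standard facts.

First, given $S=s$, the vector $(X_1,\dots,X_n)$ is distributed as the counts of $s$ balls. Indeed, on $\{y:\sum y_i=s\}$ both laws are proportional to $\prod1/y_i!$ in the first model, and to $\prod(r)_{y_i}/y_i!$ in the second. Second, the boxes chosen by successive balls form an exchangeable sequence, being i.i.d.\ or conditionally i.i.d.

\begin{lemma}\label{compare}
In either model, for all integers $k\ge1$, $m\ge0$ and $0\le t<n$,
\[
\bigl|\PP(Y_{(n-t)}>m)-\PP(X_{(n-t)}>m)\bigr|\le(t+1)(m+1)\,\frac{\EE|S-k|}{k}.
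\]
\end{lemma}

\begin{proof}
Let $w=(t+1)(m+1)$. Call a set of $w$ balls a \emph{witness} if it consists of $m+1$ balls in each of $t+1$ distinct boxes. Let $h(s)$ be the probability that a witness exists when $s$ balls are dropped. The two probabilities in the lemma are $h(k)$ and $\EE h(S)$.

For $s<u$, drop $u$ balls and mark one witness if there is any. Then remove a uniformly chosen set of $u-s$ balls. By exchangeability, what remains is distributed as an allocation of $s$ balls. Removal creates no witness, and each marked ball is removed with probability $(u-s)/u$. Hence
\[
0\le h(u)-h(s)\le w\,\frac{u-s}{u}.
\]
In particular, $|h(s)-h(k)|\le w|s-k|/k$ for every $s\ge0$. Put $s=S$ and take expectations.
\end{proof}

In Theorems \ref{multi} and \ref{bayes} we have $\EE|S-k|\le\sqrt{\operatorname{Var}S}+|\EE S-k|=O(\sqrt n)$ and $m_n=O(\ln n)$. So for each fixed $x\in\mathbb Z$, uniformly in $t$,
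\begin{equation}\label{transfer}
\PP(Y_{(n-t)}\le m_n+x)=\PP(X_{(n-t)}\le m_n+x)+O\Bigl(\frac{(t+1)\ln n}{\sqrt n}\Bigr).
\end{equation}

\subsection{Multinomial allocations}
\begin{proof}[Proof of Theorem \ref{multi}]
Apply \eqref{transfer} with $t=0$ and $x=-1,0,1$. The probabilities that $Y_{(n)}$ equals $m_n$ or $m_n+1$ differ from those for $X_{(n)}$ by $O(n^{-1/2}\ln n)$. By \eqref{poisson}, this error is negligible relative to both $p_n$ and $1-p_n$. Theorem \ref{main}(i) now gives the two asymptotic formulas.

For the ties, fix $c>0$ and take $t+1=\lceil cz_n\rceil$. At least $cz_n$ boxes hold $m_n$ or more balls exactly when $Y_{(n-t)}>m_n-1$. By \eqref{poisson} the error in \eqref{transfer} tends to zero, so Theorem \ref{ties}(i) carries over. Consequently \eqref{split} holds for $Y$ and fixed $t$. By \eqref{transfer}, its right side differs from the one for $X$ by $o(1)$, and Theorem \ref{ties}(ii) carries over too.
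\end{proof}

\subsection{The Bayesian model}
\begin{proof}[Proof of Theorem \ref{bayes}]
By Theorem \ref{main}(ii), $\PP(X_{(n)}\le m_n+x)\sim p_n^{\gamma^x}$, and this is bounded away from zero. The error in \eqref{transfer} with $t=0$ tends to zero.
\end{proof}

\begin{remark}
The comparison does not depend on our particular centering. The integers $m_n$ of \cite{Ottolini} satisfy $1-F(m_n+1)\le1/n\le1-F(m_n-1)$ for any decreasing extension $\mathcal G$. This is \eqref{crude} up to factors $1+o(1)$, which is all that Section \ref{examples} uses. Hence \eqref{poisson} and \eqref{transfer} hold for those integers as well. In both examples $n(1-F(m_n))^2\to0$. Replacing $F(m_n)^n$ by the weight $\exp(-n(1-F(m_n)))$ used in \cite{Ottolini} therefore changes $p_n$ and $1-p_n$ only by factors $1+o(1)$.
\end{remark}

\end{document}
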